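# THE INVERSE FRACTIONAL MATCHING PROBLEM WITH A FREE INTEGRAL TARGET

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted graph is stable if its maximum weight fractional matching problem has an integral optimal solution. We study the least $\ell_1$ change of the weights that makes a graph stable, when the weights may move freely, may only increase, or may only decrease. For unit weights we also study the least number of edge deletions. On graphs of maximum degree $\Delta$, all four problems can be approximated within $\Delta$. We prove that for every large fixed $\Delta$ the ratio $\Delta/4-7\sqrt\Delta$ is NP-hard, and that $\Delta-7\sqrt\Delta$ is NP-hard if the Unique Games Conjecture holds. In terms of the number $n$ of nodes the problems separate. The two that allow increases have $O(\sqrt n)$-approximation algorithms for arbitrary nonnegative weights, while the other two are NP-hard to approximate within $n^{1-\varepsilon}$.

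## 1. Introduction

An inverse optimization problem asks for the smallest change of the data under which a prescribed solution is optimal [1, 3]. Zhang, Liu and Ma [17] solved this problem for fractional perfect matchings by network flow methods. Often, however, one only needs *some* integral solution to be optimal. Graphs whose maximum weight fractional matching problem has this property are called stable. They are the graphs whose matching game has a nonempty core [6] and whose network bargaining game has a stable outcome [13]. Stabilizing a graph is thus an inverse fractional matching problem in which the target has to be chosen too.

Bock et al. [2] studied stabilization by edge deletions. They showed that it is as hard to approximate as vertex cover, and gave an $O(\omega)$-approximation for graphs in which every set of $s$ nodes spans at most $\omega s$ edges. For weighted graphs, Koh and Sanità [14] gave an $O(\Delta)$-approximation and excluded constant ratios. We understand that Gottschalk has excluded constant ratios for unit weights as well. Chandrasekaran et al. [4] studied stabilization by increasing unit weights. They proved logarithmic hardness, gave a reduction from densest $k$-subgraph, and obtained a $\sqrt n$-approximation for a restricted class of graphs.

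We determine the approximability of these problems as a function of the degree, up to a constant factor, and bound it as a function of $n$. Sections 2 and 3 contain the algorithms. Section 4 treats decreases and deletions. Section 5 gives a reduction from directed networks, which Section 6 applies to graphs of bounded degree.

Let $G=(V,E;c)$ be a simple graph with $n$ nodes, maximum degree $\Delta\ge1$ and rational weights $c\ge0$. Let $E_i$ be the set of edges at node $i$. For $y\in\mathbb R^V$ and an edge $e=[ij]$ write $y(e)=y_i+y_j$. Sums over sets are written $y(X)$, $c(M)$, and so on. The fractional matching problem and its dual are

(FM)
$$\text{Max } \sum_{e\in E}c_ex_e\quad\text{s.t.}\quad x(E_i)\le1\ \ \forall i\in V,\qquad x\ge0,$$

(DFM)
$$\text{Min } y(V)\quad\text{s.t.}\quad y(e)\ge c_e\ \ \forall e\in E,\qquad y\ge0.$$

A feasible solution of (DFM) is a *cover*. Let $\nu_f$ be the common optimal value, $\nu$ the maximum weight of a matching, and $g=\nu_f-\nu$. The weights are *stable* if $g=0$.

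For a matching $M$, let $X(M)$ be the set of nodes that $M$ leaves exposed. A *pair* $(M,y)$ consists of a matching $M$ and a vector $y\ge0$ that vanishes on $X(M)$. It *certifies* a weight vector $c^*$ if $y(e)\ge c^*_e$ for all $e$, with equality on $M$.

**THEOREM 1** (see [16]). (i) *A vector $c^*\ge0$ is stable if and only if some pair certifies it.*

(ii) *If $c\equiv1$, then* (DFM) *has an optimal solution with values in $\{0,\frac12,1\}$.*

Our basic problem is

(S)
$$\text{Min } \sum_{e\in E}|c^*_e-c_e|\quad\text{s.t.}\quad c^*\ge0\text{ is stable}.$$

Problem (S⁺) adds the constraint $c^*\ge c$, and (S⁻) adds $c^*\le c$. In problem (S⁰) we have $c\equiv1$ and require $c^*\in\{0,1\}^E$. This is the edge deletion problem of [2]. The four optimal values are denoted by $\sigma,\sigma^+,\sigma^-,\sigma^0$.

The results are as follows. All lower bounds hold for unit weights, every fixed $\varepsilon>0$ and every sufficiently large fixed $\Delta$.

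| Problems | Ratio achieved | NP-hard ratio |
|---|---|---|
| all four, in terms of $\Delta$ | $\Delta$ (Theorem 2) | $\Delta/4-7\sqrt\Delta$; under the Unique Games Conjecture, $\Delta-7\sqrt\Delta$ (Theorem 6) |
| (S), (S⁺), in terms of $n$ | $O(\sqrt n)$ (Theorem 3) | $2^{(\log n)^{1-\varepsilon}}$ (Theorem 5) |
| (S⁻), (S⁰), in terms of $n$ | $n$ (Theorem 2) | $n^{1-\varepsilon}$ (Theorem 4) |

In particular, unless P = NP, the ratios $O(\omega)$ of [2] and $O(\Delta)$ of [14] are optimal up to constant factors. The gap in the second row remains open.

## 2. Inverse fractional matching for a maximum weight target

The obvious target is a maximum weight matching. The next theorem records what this choice achieves. It is elementary, and its part on (S⁰) follows ideas of [2, 14].

**THEOREM 2.** *Each of the four problems has a polynomial $\Delta$-approximation algorithm.*

PROOF. Let $x$ be optimal for (FM), and let $(M',y')$ certify $c^*$. Since $c^*\cdot(x-\chi_{M'})\le0$,
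$$g\le c\cdot(x-\chi_{M'})\le(c-c^*)\cdot(x-\chi_{M'})\le\|c-c^*\|_1 .$$
So $\sigma,\sigma^+,\sigma^-\ge g$. Let $M$ be a maximum weight matching, $X=X(M)$, and $y^*$ an optimal cover. Then $y^*(X)\le g$, and all edges inside $X$ have weight zero.

For (S) and (S⁺), put $y=0$ on $X$. At every other node, add to $y^*$ the values of $y^*$ at its neighbours in $X$. This gives a cover with $y(V)\le\nu_f+(\Delta-1)g$. Raising $c_e$ to $y(e)$ for $e\in M$ gives stable weights at cost $y(V)-\nu\le\Delta g$.

For (S⁻), choose $0\le y\le y^*$ with $y=0$ on $X$ and $y(e)=c_e$ on $M$. Then $y^*(V)-y(V)=g$. The weights $\min\{c_e,y(e)\}$ are stable, and their cost is at most $\sum_e(y^*(e)-y(e))\le\Delta g$.

For (S⁰), let $V_0,V_{1/2},V_1$ be the level sets of a half-integral optimal cover. Every optimal fractional matching saturates $V_1$ using edges to $V_0$. So $V_1$ can be matched into the nodes of $V_0$ that this fractional matching uses. Every edge not inside $V_{1/2}$ meets $V_1$. Hence
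$$\nu=|V_1|+\nu(G[V_{1/2}]),\qquad \nu_f=|V_1|+|V_{1/2}|/2 .$$
A maximum matching of $G[V_{1/2}]$ therefore misses $2g$ of its nodes. Isolating these nodes preserves $\nu$ and leaves a cover of value $\nu$. This takes at most $2g\Delta$ deletions.

It remains to prove $\sigma^0\ge2g$. We show that one deletion lowers $g$ by at most $\frac12$. The only case to check is $\nu_f(G-e)=\nu_f(G)-1$. Take the above sets for $G-e$. Both ends of $e$ lie in $V_0$, since otherwise an increase of at most $\frac12$ would give a cover of $G$. An optimal fractional matching of $G$ has $x_e=1$, and its restriction is optimal for $G-e$. So $V_1$ can be matched into $V_0$ avoiding the ends of $e$. Thus $\nu(G)=\nu(G-e)+1$, and $g$ is unchanged. ∎

## 3. Obtaining a better target matching

When increases are allowed, the target can be chosen more carefully. Put $\kappa=\infty$ for (S⁺) and $\kappa=2$ for (S). For $X\subseteq V$ define
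$$f(X)=\max\{c\cdot x:\ 0\le x\le\kappa,\ \ x(E_i)\le1\ \ \forall i\notin X\}.$$
By duality, with the convention $\infty\cdot0=0$,
$$f(X)=\min\Big\{y(V)+\kappa\sum_{e\in E}(c_e-y(e))^+:\ y\ge0,\ \ y=0\text{ on }X\Big\}.\tag{1}$$
The function $f$ is nondecreasing and finite on singletons, and $f(\emptyset)=\nu_f$. The node splitting of [17] turns these programs into network flow problems.

Among the weight vectors certified by a pair $(M,y)$, the nearest to $c$ is
$$c^*_e=y(e)\quad(e\in M),\qquad c^*_e=\min\{c_e,y(e)\}\quad(e\notin M).\tag{2}$$
If $y$ is a cover, then $c^*\ge c$ and the cost of (2) is $y(V)-c(M)$. For $\kappa=2$, the objective in (1) minus $c(M)$ equals
$$\sum_{e\in M}|y(e)-c_e|+2\sum_{e\notin M}(c_e-y(e))^+,$$
which lies between the cost of (2) and twice that cost.

Put $\psi(M)=f(X(M))-c(M)$ and $\Psi=\min_M\psi(M)$. When $\psi(M)$ is finite, (1) and (2) thus give a feasible solution of cost at most $\psi(M)$. Moreover,
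$$\Psi\le\sigma^+\quad(\kappa=\infty),\qquad \Psi\le2\sigma\quad(\kappa=2).\tag{3}$$

An *augmenting path* is an alternating path between two different exposed nodes. If no such path increases the weight, the exposed nodes can be treated separately.

**LEMMA 1.** *Suppose that no augmenting path increases the weight of $M$. If $X(M)$ is the disjoint union of $X_0,\dots,X_p$, then*
$$\psi(M)\le\sum_{j=0}^p\big(f(X_j)-c(M)\big).$$

PROOF. Write $X=X(M)$. Consider the pointed cone of vectors $(d,s)\in\mathbb R^E\times\mathbb R^{V\setminus X}$ with
$$d_e\le0\ \ (e\in M),\qquad d_e\ge0\ \ (e\notin M),\qquad s\ge0,\qquad d(E_i)+s_i=0\ \ (i\notin X).$$
Suppose that an extreme ray uses edges at two different nodes of $X$. Let $J$ be its support, and let $R$ be the set of equations in which a variable of $J$ occurs. By extremality, $|J|\le|R|+1$.

Each equation in $R$ contains at least two variables of $J$. Each variable occurs in at most two equations, and two occurrences are lost at $X$. Hence
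$$2|R|\le2|J|-2\le2|R|,$$
and equality holds throughout. So $s=0$, exactly two edge ends lie in $X$, and every other node meets either no edge of $J$ or two edges with opposite values. Therefore $J$ contains an augmenting path, and by extremality the ray is generated by that path. In particular $c\cdot d\le0$ on this ray.

Now let $x$ be feasible in the definition of $f(X)$. With its slack vector, $x-\chi_M$ lies in the cone. Write it as a sum of vectors on extreme rays and discard the augmenting paths. Each remaining term meets at most one node of $X$. Let $d^j$ be the sum of the terms that meet $X_j$, and add those that miss $X$ to $d^0$.

The vector $\chi_M+d^j$ lies coordinatewise between $\chi_M$ and $x$, and it satisfies the degree constraints outside $X_j$. Hence
$$c\cdot x-c(M)\le\sum_jc\cdot d^j\le\sum_j\big(f(X_j)-c(M)\big).\qquad∎$$

For a number $\lambda$, let $M_\lambda$ have maximum weight among the matchings that cover every node $i$ with $f(\{i\})>\lambda$, if such matchings exist. Let $\Lambda$ consist of $\nu_f$ and the $n$ values $f(\{i\})$.

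**THEOREM 3.** *Some $\lambda\in\Lambda$ satisfies $\psi(M_\lambda)\le(2\sqrt n+1)\Psi$. Consequently, for arbitrary nonnegative weights,* (S⁺) *can be approximated in polynomial time within $2\sqrt n+1$, and* (S) *within $4\sqrt n+2$.*

PROOF. Let $\psi(M^*)=\Psi$. Let $\lambda$ be the largest of $\nu_f$ and the values $f(\{i\})$ with $i\in X(M^*)$. Then $\lambda\le f(X(M^*))$, the matching $M=M_\lambda$ exists, and $c(M)\ge c(M^*)$. Hence $\lambda-c(M)\le\Psi$, and so
$$\nu_f-c(M)\le\Psi,\qquad f(\{i\})-c(M)\le\Psi\quad\forall i\in X(M).$$
Augmenting a matching keeps covered nodes covered. So Lemma 1 applies to $M$, and edges inside $X(M)$ have weight zero.

Let $y^*$ be an optimal cover. Then $y^*(X(M))\le\nu_f-c(M)\le\Psi$. Put $\tau=\Psi/\sqrt n$ and $X_0=\{i\in X(M):y^*_i\le\tau\}$. At most $\sqrt n$ exposed nodes lie outside $X_0$.

The vector equal to $0$ on $X_0$ and to $y^*_i+\tau$ elsewhere is a cover. Hence $f(X_0)\le\nu_f+n\tau$. Applying Lemma 1 to $X_0$ and the remaining singletons gives
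$$\psi(M)\le(\Psi+n\tau)+\sqrt n\,\Psi=(2\sqrt n+1)\Psi .$$
The ratios follow from (3). ∎

The algorithm therefore runs as follows.

Step 1. Compute $\nu_f$ and $f(\{i\})$ for all $i\in V$.

Step 2. For every $\lambda\in\Lambda$, find $M_\lambda$, if it exists, by a weighted matching algorithm.

Step 3. Solve (1) for each set $X(M_\lambda)$, and keep the pair with the least $\psi$.

Step 4. Return the weights (2) of that pair.

## 4. Decreasing weights and deleting edges

From now on $c\equiv1$. Consider a pair $(M,y)$ that is *half-integral*, meaning that $y\in\{0,\frac12,1\}^V$. A node with $y_i=0$ is a *zero node*. An edge is *uncovered* if $y(e)<1$. A node is *overloaded* if it has value $1$ and its mate in $M$ has positive value. The *defect* of the pair is the number of uncovered edges plus the number of overloaded nodes.

**LEMMA 2.** *For every stable $c^*$ there is a half-integral pair of defect at most $2\|c^*-c\|_1$. If $c^*\le c$, this pair has no overloaded node. If $c^*\in\{0,1\}^E$, its defect is at most $\|c^*-c\|_1$.*

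PROOF. Let $(M,y)$ certify $c^*$, and replace each $y_i$ by $\min\{y_i,1\}$. Then $(1-y(e))^+\le(1-c^*_e)^+$ on $E$, and $(y(e)-1)^+\le(c^*_e-1)^+$ on $M$.

Choose $\theta$ uniformly in $(0,\frac12)$. Let $\phi(s)$ be $0$ for $s\le\theta$, $1$ for $s\ge1-\theta$, and $\frac12$ otherwise. Put $\bar y_i=\phi(y_i)$. The map $\phi$ is nondecreasing and $\phi(1-s)=1-\phi(s)$. So $y(e)\ge1$ implies $\bar y(e)\ge1$, and $y(e)\le1$ implies $\bar y(e)\le1$. This proves the last two assertions for every $\theta$.

The defect of $(M,\bar y)$ is at most
$$2\sum_{e\in E}(1-\bar y(e))^++2\sum_{e\in M}(\bar y(e)-1)^+ .$$
Since $\phi(s)$ has mean $s$, the two implications show that the mean of this expression is the same expression in $y$. That is at most $2\|c^*-c\|_1$. ∎

As in the reductions of [4], we use large odd cliques as places where an exposed node is expensive.

**LEMMA 3.** *Let $K$ be a clique on $r$ nodes, at most three of which have neighbours outside $K$. If $K$ contains a zero node of a half-integral pair, then the edges and nodes of $K$ contribute at least $r-6$ to the defect.*

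PROOF. Let $K$ have $n_0\ge1$, $n_{1/2}$ and $n_1$ nodes of the three values. It has $\binom{n_0}2+n_0n_{1/2}$ uncovered edges and at least $n_1-n_0-3$ overloaded nodes. The sum is at least $\binom{n_0}2-2n_0+r-3\ge r-6$. ∎

We can now show that Theorem 3 has no analogue without increases.

**THEOREM 4.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate* (S⁻) *or* (S⁰) *within $n^{1-\varepsilon}$, even for unit weights.*

PROOF. Given a graph $H$ of minimum degree at least two and an integer $j\le|V(H)|$, it is NP-complete to decide whether $H$ has a vertex cover of size $j$. Let $s=|V(H)|+|E(H)|$, and let $N\ge13$ be the least odd integer with $N^\varepsilon>32s^2$. Construct $G$ as follows.

(a) For each $v\in V(H)$ take a complete bipartite graph with sides $A_v$ and $B_v$, where $|A_v|=N+1$ and $|B_v|=N$.

(b) For each edge $[uv]$ of $H$ take a triangle. Join one of its nodes to all of $A_u$, and the other two to all of $A_v$.

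(c) Take $|V(H)|-j$ cliques on $N$ nodes. Join one node of each clique to all nodes of all the sets $A_v$.

Then $n\le4Ns$.

Suppose that $C$ is a vertex cover of size $j$. By Hall's theorem, the members of $C$ can be given distinct incident edges. Assign each remaining edge of $H$ to one of its ends in $C$. In each triangle choose a node joined to $A_v$, where $v$ is the end to which its edge is assigned.

Put $y=0$ on the chosen nodes. For $v\in C$ put $y=1$ on $A_v$ and $y=0$ on $B_v$. Put $y=\frac12$ elsewhere. Match every $B_v$ into $A_v$. Match the spare node of $A_v$ to the chosen node of a triangle assigned to $v$ if $v\in C$, and to a clique of its own otherwise. Match the remaining nodes of value $\frac12$ inside their triangles and cliques.

All matching edges have $y(e)=1$, and all exposed nodes are zero nodes. The only uncovered edges are the two triangle edges at each chosen node. Deleting them shows that $\sigma^-\le\sigma^0\le2s$.

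Conversely, suppose that $\sigma^-<N/4$. By Lemma 2 there is a half-integral pair with no overloaded node and fewer than $N/2$ uncovered edges. By Lemma 3, no clique of (c) has a zero node. Let $C$ be the set of those $v$ for which $A_v$ contains a node of value $1$.

Let $v\in C$. The mate of a node of value $1$ in $A_v$ is a zero node adjacent to all of $A_v$. So fewer than $N/2$ nodes of $A_v$ have value below $1$. Every node of $B_v$ that is not matched to one of these is a zero node. Thus $B_v$ has more than $N/2$ zero nodes, which forces $y=1$ on all of $A_v$. Hence $A_v$ is matched only to zero nodes.

Let $v\notin C$. Then $A_v$ has no zero neighbour. So $B_v$ is completely matched into $A_v$, and at most one node of $A_v$ is matched elsewhere.

Suppose that $p$ triangles of (b) have no zero node. Each of these triangles, and each clique of (c), is odd and has no exposed node. So it has a node matched into some $A_v$, and necessarily $v\notin C$. Hence
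$$p+|V(H)|-j\le|V(H)|-|C|.$$
Every other triangle has a zero node, so its edge has an end in $C$. Thus $H$ has a vertex cover of size at most $|C|+p\le j$.

It is therefore NP-hard to distinguish $\sigma^-\le\sigma^0\le2s$ from $\sigma^0\ge\sigma^-\ge N/4$. Finally, $N/(8s)>(4Ns)^{1-\varepsilon}\ge n^{1-\varepsilon}$. ∎

## 5. A reduction from directed networks

A *network* $D$ is a directed acyclic graph, whose vertices we call *states*, with two disjoint distinguished sets of states. The *sources* have no entering arcs and are partitioned into $k$ nonempty *groups*. The *terminals* have no leaving arcs, and they form the set $T$. For a set $S$ of states, let $\Gamma(S)$ be the set of heads of arcs with tail in $S$, and let $\partial(S)$ be the number of arcs leaving $S$.

For an odd integer $r\ge7$ we construct a graph $G(D,r)$.

(a) Each state $p$ gives an edge $[p^-p^+]$. We call $p^-$ its *entry* and $p^+$ its *exit*.

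(b) Each arc $(p,q)$ gives an edge $[p^+q^-]$.

(c) For each terminal $p$, add $r-1$ nodes that form a clique $K_p$ together with $p^+$.

(d) For each source $p$, add a new clique $K_p$ on $r$ nodes, and join one of its nodes to $p^-$.

(e) Order each group. For any two consecutive sources, add a *connector* node joined to one node in each of their cliques.

The at most three edges leaving a source clique use different nodes of that clique. Below, "clique" means one of the $K_p$.

**LEMMA 4.** *If $S$ contains exactly one source of each group, then in $G(D,r)$,*
$$2\sigma\le2\sigma^+\le k+|\Gamma(S)\setminus S|+(r-1)|S\cap T|,$$
$$\max\{2\sigma^-,\sigma^0\}\le k+\partial(S)+(r-1)|S\cap T|.$$

PROOF. For each source $p\in S$, match $p^-$ to $K_p$ and leave $p^+$ exposed. Match the connectors of its group to the other cliques of the group, moving away from $K_p$ in both directions. For every other state $q$ use the edge $[q^-q^+]$. Complete the matching inside the cliques.

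Put $y(p^+)=0$ for all $p\in S$, and $y(p^-)=1$ for those $p\in S$ that are not sources. Put $y=\frac12$ elsewhere. All matching edges then have $y(e)=1$. The uncovered edges are:

- the $k$ edges $[p^-p^+]$ of the sources in $S$;
- the edges of the arcs leaving $S$;
- $r-1$ clique edges for each terminal in $S$.

Each of them has end values $0$ and $\frac12$. Deleting them, or lowering their weights to $\frac12$, gives the second bound. Raising their ends of value $\frac12$ to $1$ gives a cover, and (2) then gives the first bound. ∎

The converse must allow for matchings that move an exposed node far from its group.

**LEMMA 5.** *Let a half-integral pair of $G(D,r)$ have defect $b$. Then there are an integer $z\ge0$ and a set $S$ of nonterminal states such that*

(i) $b\ge(r-7)z+|\Gamma(S)\setminus S|$;

(ii) *at least $k-z$ groups can be assigned distinct states of $S$, each reachable from a source of its group by a directed path, possibly of length zero.*

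PROOF. Let $z$ be the number of cliques that contain a zero node. Let $S$ be the set of nonterminal states whose exit is a zero node. By Lemma 3, the cliques contribute at least $(r-6)z$ to $b$.

For $p\in S\cup\Gamma(S)$, the entry $p^-$ has a zero neighbour. So it meets an uncovered edge, or is overloaded, or is matched to a zero node. The last case occurs at most $|S|+z$ times, because each clique has only one node adjacent to an entry. The entries are pairwise nonadjacent and lie outside the cliques, so all these contributions are distinct. Hence
$$b\ge(r-6)z+|S\cup\Gamma(S)|-|S|-z,$$
which is (i).

The *pieces* of a group are the cliques of its sources, the cliques of the terminals reachable from it, and the exits of the nonterminal states reachable from it. Let $I$ be a set of groups. Delete their connectors and the entries of all states reachable from them. Every piece of a group in $I$ becomes an odd component, and the pieces outnumber the deleted nodes by $|I|$. So at least $|I|$ of these pieces contain an exposed node.

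By Hall's theorem, the groups can be assigned distinct pieces of their own, each containing an exposed node. At most $z$ of the assigned pieces are cliques. The others are exits of states in $S$. ∎

For a first application, consider monotone formulas that are conjunctions of disjunctions of *terms*, a term being a nonempty conjunction of variables. Let $\mu$ be the least number of true variables in a satisfying assignment. Dinur and Safra [9] proved that, for every fixed $\varepsilon>0$, it is NP-hard to approximate $\mu$ within $2^{(\log s)^{1-\varepsilon}}$, where $s$ is the size of the formula.

**THEOREM 5.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate* (S) *or* (S⁺) *within $2^{(\log n)^{1-\varepsilon}}$, even for unit weights.*

PROOF. Let the formula have $k$ disjunctions and $v$ variables. Each disjunction is a group, whose sources are its terms. Each variable gives $k$ terminals, and a term has arcs to all terminals of its variables. Let $r$ be the least odd integer with $r\ge kv+7$.

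Choose one true term from each disjunction under an optimal assignment. Lemma 4 gives $2\sigma^+\le k+k\mu\le2k\mu$.

Now apply Lemma 5 to any half-integral pair. If $z\ge1$, then $b\ge kv\ge k\mu$. If $z=0$, then $S$ contains a term of every disjunction, so $b\ge|\Gamma(S)|\ge k\mu$. By Lemma 2,
$$k\mu/2\le\sigma\le\sigma^+\le k\mu .$$
Since $n$ is polynomial in $s$, the result follows from [9] with $\varepsilon/2$ in place of $\varepsilon$. ∎

## 6. Graphs of bounded degree

We now show that the ratio of Theorem 2 is essentially optimal. We need networks of bounded degree with two properties. In the positive case, one source of each group extends to an almost closed set with few terminals. In the negative case, every set allowed by Lemma 5 has a large boundary.

A *$t$-to-1 game* consists of a bipartite multigraph with sides $U$ and $W$, label sets $\Sigma_U$ and $\Sigma_W$, and a map $\pi_e:\Sigma_U\to\Sigma_W$ for each edge $e$. Every label has at most $t$ preimages under each $\pi_e$. A labelling satisfies $e=[uw]$ if $\pi_e$ sends the label of $u$ to the label of $w$. The *value* of the game is the largest fraction of edges that one labelling satisfies. Consider the following statement.

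(G$_t$) *For every $\eta>0$ there is a $q$ such that, for $t$-to-1 games with label sets of size at most $q$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.*

Statement (G$_2$) is the 2-to-1 Games Theorem with imperfect completeness [8, 12]. Statement (G$_1$) is the Unique Games Conjecture [11]. Edge weights, if present, can be rounded and replaced by parallel edges.

We use a layered product of the game, in the manner of [7]. Between consecutive layers we insert expanders of constant size, as in the constructions of lossless expanders in [5, 10]. The first two lemmas are standard. Lemma 6 is the degree reduction of [15], applied to both sides.

**LEMMA 6.** *In* (G$_t$) *we may assume that all vertices of $U$ have degree $h^2$ and all vertices of $W$ have degree $h$, where $h$ depends only on $\eta$.*

PROOF. Put $\gamma=\eta/q$. For a suitable constant $h$, one can construct in polynomial time $h$-regular bipartite multigraphs with sides of any given equal size and second singular value at most $\gamma h$ (see [15]).

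Discard isolated vertices. Replace each vertex $v$ on one side, of degree $n_v$, by $n_v$ copies. Place such a multigraph between the edges at $v$ and the copies of $v$, and attach $h$ copies of each edge accordingly. The value does not decrease.

Take a labelling of the new game. Let $C_\alpha$ be the set of copies of $v$ labelled $\alpha$. Let $F_\alpha$ be the set of old edges at $v$ that $\alpha$ would satisfy, given the labels on the other side. By the expander mixing lemma, the number of satisfied edges at the copies of $v$ is at most
$$\sum_\alpha\big(h|C_\alpha||F_\alpha|/n_v+\gamma hn_v\big)\le h\max_\alpha|F_\alpha|+\eta hn_v .$$
So the value increases by at most $\eta$. Apply this operation first to $U$ and then to $W$, starting with $\eta/3$ in place of $\eta$. ∎

**LEMMA 7.** *Let $a\ge3$, $d=a^2$ and $\delta=(3(d+1))^{-a}$. For every positive multiple $m$ of $d+1$ there is a bipartite multigraph with $m$ left vertices of degree $a$ and $am/(d+1)$ right vertices of degree $d+1$, in which every left set $X$ with $|X|\le\delta m$ has at least $(a-2)|X|$ neighbours.*

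PROOF. Pair the edge ends at random. For $1\le s\le\delta m$, there are at most $(3m/s)^{(a-1)s}$ choices of a left set of size $s$ and a right set of size $(a-2)s$. The probability that the second contains all neighbours of the first is at most $((d+1)s/m)^{as}$. The product of these bounds is at most $3^{-s}$, and $\sum_{s\ge1}3^{-s}<1$. ∎

Fix $t\in\{1,2\}$ and an integer $\Delta$ with $\Delta/t^2-7\sqrt\Delta\ge1$. Put
$$a=\Big\lfloor\sqrt{(\Delta-1)/t-1}\Big\rfloor,\qquad d=a^2,\qquad\rho=(a-1)(a-2)/t .$$
Let $r$ be the odd member of $\{\Delta-1,\Delta\}$, and let $\delta$ be as in Lemma 7. Since $a\ge\sqrt{\Delta/t}-2>5$, we have
$$t(d+1)+1\le\Delta,\qquad \Delta/t^2-7\sqrt\Delta+4<\rho\le r-7.\tag{4}$$
Next choose $\ell$, then $L$, then $\eta>0$, so that
$$r\Big(\frac d{d+1}\Big)^{\ell}\le\frac1\Delta,\qquad L=(d+1)^\ell,\qquad \eta d\ell\le\frac1\Delta,\qquad \ell\rho L\,a^2t\eta\,(L/\delta)^2\le1.\tag{5}$$
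Given a game as in Lemma 6 for this $\eta$, we construct a network $D$ with layers $0,\dots,\ell$.

(a) The *types* of layer $i$ are the elements of $W^i\times U^{\ell-i}$. Its *labels* are the elements of $\Sigma_W^i\times\Sigma_U^{\ell-i}$. Each type has
$$m_i=h^{2a}d^{\,i}\big((d+1)h\big)^{\ell-i}$$
copies, called *variables*. A state is a variable together with a label of its layer.

(b) Let $1\le i\le\ell$, and consider a type of layer $i-1$ with $i$th coordinate $u$. Distribute the $h^{2a}$ sequences of $a$ edges at $u$ evenly among the variables of this type, one sequence to each variable. The $a$ positions in the sequence of a variable are its *links*. A link with edge $e=[uw]$ leads to the type of layer $i$ obtained by replacing the $i$th coordinate by $w$. It maps labels by applying $\pi_e$ in coordinate $i$.

(c) Exactly $m=am_{i-1}/h$ links lead to each type of layer $i$. Join these links to the $m_i=am/(d+1)$ variables of the type by a multigraph from Lemma 7.

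(d) There is an arc from $(x,\alpha)$ to $(x',\beta)$ if some link of $x$ is joined to $x'$ and maps $\alpha$ to $\beta$. The states of each variable in layer $0$ form a group. The states of layer $\ell$ are the terminals.

The multigraphs in (c) have constant size, so they can be found by exhaustive search. The construction is therefore deterministic and polynomial for fixed $\Delta$.

In $D$, out-degrees are at most $d$ and in-degrees are at most $t(d+1)$. By (4), $G(D,r)$ has maximum degree at most $\Delta$. Since $|W|=h|U|$, layer $i$ has $k(d/(d+1))^i$ variables, where $k$ is the number of groups.

**LEMMA 8.** *Suppose that the game has value at most $\eta$. Let $1\le i\le\ell$, and let $S$ be a set of states in layer $i-1$ with at most $L$ states for each variable. Then*
$$|\Gamma(S)|\ge\rho|S|-k/\ell .$$

PROOF. Say that a link of $x$ *carries* $\beta$ if it maps $\alpha$ to $\beta$ for some $(x,\alpha)\in S$. A label is *heavy* for a type of layer $i$ if more than $\delta m$ of the $m$ links leading to that type carry it. Otherwise it is *light*. A link carries at most $L$ labels, so each type has at most $L/\delta$ heavy labels.

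Call a variable of layer $i-1$ *exceptional* if two of its links map one and the same label to labels that are heavy for their respective types. We first bound the number of exceptional variables.

Fix all coordinates of the type except the $i$th. For $w\in W$, let $B_w$ be the set of $i$th coordinates of the heavy labels of the type that has $w$ in position $i$. Choose $u\in U$ uniformly, and choose two edges $e=[uw]$ and $e'=[uw']$ at $u$ uniformly and independently. Let $\xi$ be the probability that
$$\pi_e^{-1}(B_w)\cap\pi_{e'}^{-1}(B_{w'})\ne\emptyset .$$

Label the game at random as follows. Each $w$ receives a uniform element of $B_w$. Each $u$ picks a uniform edge $e'=[uw']$ and receives a uniform element of $\pi_{e'}^{-1}(B_{w'})$. The choices at different vertices are independent, and arbitrary labels are used when a set is empty. The expected fraction of satisfied edges is at least $\xi(\delta/L)^2/t$. Hence $\xi\le t\eta(L/\delta)^2$.

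By (b), any two links of a random variable with the fixed coordinates are distributed as $e$ and $e'$. Taking a union bound over pairs of links and averaging over the fixed coordinates, we find at most $a^2t\eta(L/\delta)^2k$ exceptional variables. By (5), they account for at most $k/(\ell\rho)$ states of $S$.

Each other state of $S$ is mapped to a light label by at least $a-1$ of its links. A link maps at most $t$ states to the same label. So there are at least
$$\frac{a-1}t\Big(|S|-\frac k{\ell\rho}\Big)$$
pairs consisting of a link and a light label that it carries.

Consider a type of layer $i$ and a label $\beta$ that is light for it. Let $X$ be the set of links that lead to this type and carry $\beta$. By Lemma 7, $\Gamma(S)$ contains at least $(a-2)|X|$ states with this type and label. Summing over types and light labels proves the lemma. ∎

**THEOREM 6.** *Let $t\in\{1,2\}$, assume* (G$_t$)*, and fix $\Delta$ with $\Delta/t^2-7\sqrt\Delta\ge1$. On graphs with unit weights and maximum degree at most $\Delta$, each of* (S), (S⁺), (S⁻) *and* (S⁰) *is NP-hard to approximate within $\Delta/t^2-7\sqrt\Delta$.*

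*Thus for large fixed $\Delta$ the ratio $\Delta/4-7\sqrt\Delta$ is NP-hard, and the ratio $\Delta-7\sqrt\Delta$ is NP-hard under the Unique Games Conjecture.*

PROOF. We estimate the four numbers $2\sigma$, $2\sigma^+$, $2\sigma^-$ and $\sigma^0$ for $G(D,r)$.

Suppose that a labelling satisfies at least a fraction $1-\eta$ of the edges. Apply it coordinatewise to give every variable a label, and let $S$ be the resulting set of states. In each layer, all edges of the game occur on equally many links. An arc can leave $S$ only through a link whose edge is not satisfied, so $\partial(S)\le\eta d\ell k$. Also $|S\cap T|=k(d/(d+1))^\ell$. By Lemma 4 and (5), all four numbers are at most $(1+2/\Delta)k$.

Now suppose that the game has value at most $\eta$. Take any half-integral pair, with defect $b$, and let $z$ and $S$ be given by Lemma 5. Let $S_0\subseteq S$ be the set of states assigned to groups in part (ii). Let $S'$ be the set of states reachable from $S_0$ by directed paths inside $S$. Then
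$$|S'|\ge k-z,\qquad \Gamma(S')\setminus S'\subseteq\Gamma(S)\setminus S .$$

We claim that $S'$ has at most $L$ states for each variable $x$. The edges of the multigraphs in (c) make the variables into a layered multigraph, with in-degree $d+1$ outside layer $0$. So at most $L$ of its paths run from layer $0$ to $x$.

A state $(x,\alpha)\in S'$ is the end of a directed path of $D$ that starts in some group and passes through the state assigned to that group. Choose an underlying path of the multigraph. Its first variable determines the group, and hence the assigned state. From that state onwards, the links of the path determine all labels, including $\alpha$. So different labels $\alpha$ give different paths, which proves the claim.

The set $S'$ contains no terminal. Applying Lemma 8 to each of its layers gives $|\Gamma(S')|\ge\rho|S'|-k$. By Lemma 5(i) and (4),
$$b\ge(r-7)z+(\rho-1)|S'|-k\ge(\rho-1)z+(\rho-1)(k-z)-k=(\rho-2)k .$$
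By Lemma 2, all four numbers are at least $(\rho-2)k$.

The ratio between the two cases is at least
$$\frac{\rho-2}{1+2/\Delta}\ge\rho-4>\frac\Delta{t^2}-7\sqrt\Delta .$$
An algorithm with the stated approximation ratio would therefore distinguish the two cases of (G$_t$). ∎
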